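\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Cross-Validation Can Make the Slope Diverge}
\centerline{\large\bf in the Functional Partial Linear Model}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
Lian's estimator for the functional partial linear model requires a truncation level and a bandwidth, and cross-validation has been suggested for choosing them. We show that $V$-fold cross-validation can drive the error of the estimated slope to infinity, in fixed models where the estimator is otherwise consistent. We work with Gaussian errors, Gaussian residual curves with eigenvalues of order $j^{-\alpha}$, and mildly restricted search grids. For a class of models with rank-one dependence between the covariates we find the exact order of the squared error, whose exponent in $n$ can be arbitrarily close to $\alpha$. We also give two sufficient conditions for consistency and show that the exponent in neither can be improved. Finally, a lower bound for all estimators of partial linear form shows that, in a family of examples, polynomially small prediction error is attainable but forces polynomially large error in the slope.
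\end{quotation}

\section{Introduction}
Whether the smoothing parameter of the partial linear model \cite{engle86} may be chosen by a prediction criterion is an old question. For partial splines, \cite{rice86} found that the smoothing suited to prediction can leave a bias in the linear coefficient that exceeds its standard error. Working with partial residuals \cite{speckman88} removes this defect, and \cite{chen94} proved that spline estimators of this kind keep the parametric rate when tuned by generalized cross-validation.

Functional linear regression has its own tuning parameter, the number of principal components \cite{cardot99,hall07}. A data-driven choice with guarantees for prediction is given in \cite{brunel16}. Estimation of the slope is more delicate, and prediction criteria can be unstable in severely ill-posed problems \cite{lucka18}. For linear inverse problems with a polynomially decaying spectrum, however, \cite{jahn25} recently proved that truncation by generalized cross-validation is order optimal for estimation as well.

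Lian \cite{lian11} joined the two settings in the model $Y=\ip{b}{X}+g(T)+\epsilon$, where $X$ and $T$ are both curves, and estimated $b$ by principal component regression on kernel partial residuals. For eigenvalues $j^{-\alpha}$, his consistency theorem requires a deterministic truncation level $m$ with $k_n^2m^{4\alpha+4}\to0$, where $k_n$ is the rate of the kernel smoother. He observed in simulations that his error measures were minimized at different tuning parameters, and suggested cross-validation without analyzing it. Later, \cite{guo21} obtained optimal prediction rates for vector $T$ under the assumption $E(X|T)=0$, and tuned their method by generalized cross-validation. We know of no result on the cross-validated slope when $X$ and $T$ are dependent.

The results for the two parent models suggest that Lian's theorem should extend to cross-validated tuning. Our aim is to determine how far it does. We assume that $\epsilon$ and $X-E(X|T)$ are Gaussian and independent of $T$, and restrict the search grid as in assumption (D) below. Cross-validation over $m\le M$ is then consistent if $k_n^2\min(M,n^{1/(\alpha+1)})^\alpha\to0$, or if $S^{-1}E(X|T)$ is bounded, where $S$ is the residual covariance operator. If the exponent of the truncation level or of $S$ is lowered, the error can diverge at a polynomial rate, which we determine. In one example $g$ is linear, $X$ is a Brownian motion started at $g(T)$, and $\|\hat b-b\|^2$ is of exact order $\sqrt n$. We also prove a lower bound showing that the conflict between prediction and estimation affects every estimator of partial linear form.

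The cause is that the smoother leaves a part of $g(T)$ unexplained, and the high-order components of $X$ carry information about that part. Using them improves prediction, but requires a slope of large norm. In the extreme case $X$ reveals $g(T)$ exactly, by the singularity of Gaussian measures that also underlies near perfect classification of curves \cite{delaigle12}. Our last result is in the spirit of the conflict between model identification and regression estimation found in \cite{yang05}.

Section \ref{sec:method} defines the procedure and states the consistency and divergence theorems. Section \ref{sec:ex} contains the examples and the general lower bound, and Section \ref{sec:conc} a short discussion. All proofs are in the Appendix.

\section{Cross-validation in functional partial linear models}\label{sec:method}
Let $H=L^2([0,1])$. We observe $n$ independent copies of $(X,T,Y)\in H\times H\times\mathbb R$, where
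\begin{equation}\label{model}
Y=\ip{b}{X}+g(T)+\epsilon,\qquad X=\mu(T)+Z,\qquad b\in H.
\end{equation}
The model does not change with $n$. We first recall the estimator of \cite{lian11}. Put $w_j(t)=K(\|t-T_j\|/h)/\sum_lK(\|t-T_l\|/h)$ and $w_{ij}=w_j(T_i)$, and let $\tilde X_i=X_i-\sum_jw_{ij}X_j$ and $\tilde Y_i=Y_i-\sum_jw_{ij}Y_j$. If $(\hat\lambda_j,\hat\phi_j)$ are the ordered eigenpairs of $\hat S=n^{-1}\sum_i\tilde X_i\otimes\tilde X_i$, then
\[
\hat b_{m,h}=\sum_{j=1}^m\frac{\ip{n^{-1}\sum_i\tilde Y_i\tilde X_i}{\hat\phi_j}}{\hat\lambda_j}\hat\phi_j,\qquad
\hat g_{m,h}(t)=\sum_jw_j(t)(Y_j-\ip{\hat b_{m,h}}{X_j}).
\]
Ratios with a zero denominator are set to zero.

Fix $V\ge2$ and split the indices, independently of the data, into folds $I_1,\ldots,I_V$ whose sizes differ by at most one. With the superscript $(v)$ marking estimators computed without fold $v$, let
\[
CV(m,h)=\sum_{v=1}^V\frac1{|I_v|}\sum_{i\in I_v}\big(Y_i-\ip{\hat b^{(v)}_{m,h}}{X_i}-\hat g^{(v)}_{m,h}(T_i)\big)^2 .
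\]
Let $\hat h$ be any data-dependent element of a deterministic grid $\mathcal H$, and let $\hat m$ minimize $CV(m,\hat h)$ over $1\le m\le M$. This covers joint minimization over $(m,h)$ as well as a fixed bandwidth. The final estimators $\hat b=\hat b_{\hat m,\hat h}$ and $\hat g=\hat g_{\hat m,\hat h}$ use the whole sample.

We write $a\asymp a'$ when $a/a'$ lies between two positive constants. Our standing assumptions are the following.
\begin{enumerate}
\item[(A)] $T$, $Z$ and $\epsilon$ are independent, and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. The curve $Z$ is centered Gaussian with covariance $S=\sum_j\lambda_j\phi_j\otimes\phi_j$, where $\{\phi_j\}$ is an orthonormal basis, $\lambda_1>\lambda_2>\cdots$ and $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$.
\item[(B)] $T$ has compact support, on which $g$ and $\mu$ are H\"older continuous of order $\gamma\in(0,1]$. For some function $\varphi$, $P(\|T-t\|<h)\asymp\varphi(h)$ uniformly over $h>0$ and $t$ in the support.
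\item[(C)] $K$ is continuous and nonincreasing on $[0,\infty)$, positive on $[0,1)$ and zero elsewhere.
\item[(D)] Let $p_h(t)=EK(\|T-t\|/h)$, and let $p_h$ be its infimum over the support. We have $M\to\infty$, $|\mathcal H|\le n$ and $\max\mathcal H\to0$. For some $\eta\in(0,1)$ and all large $n$, $M\le n^{1-\eta}$ and $np_h\ge n^\eta$ for all $h\in\mathcal H$.
\end{enumerate}
Put $k_n=\max_{h\in\mathcal H}\{h^\gamma+(np_h)^{-1/2}\}$. This is the rate used in \cite{lian11}, with $p_h$ in place of $\varphi(h)$; the two have the same order when $\varphi(h/2)\asymp\varphi(h)$.

\begin{theorem}\label{consistency}
Assume (A)-(D) and one of the following:
\begin{enumerate}
\item[(a)] $k_n^2\min(M,n^{1/(\alpha+1)})^\alpha\to0$;
\item[(b)] $\mu(t)=S\nu(t)$ on the support of $T$, with $\sup_t\|\nu(t)\|<\infty$.
\end{enumerate}
Then $\|\hat b-b\|\to0$ in probability.
\end{theorem}

To see what happens outside these conditions, we let $X$ depend on $T$ along a single direction.
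\begin{enumerate}
\item[(E)] $\mu(t)=f(t)\psi$, where $f$ is real valued and $\ip{\psi}{\phi_j}^2\asymp j^{s-\alpha-1}$ for some $s$ with $0<|s|<\alpha$.
\end{enumerate}
Here $s<\alpha$ says that $\psi\in H$, and $s>-\alpha$ says that $\psi$ is outside the range of $S$. The direction $\psi$ lies in the Cameron-Martin space of $Z$ exactly when $s<0$. Define $K_hf(t)=E[K(\|T-t\|/h)f(T)]/p_h(t)$ and
\[
r_h=E[(f-K_hf)(T)\,(g-K_hg)(T)],\qquad \rho_h=E[(f-K_hf)(T)^2].
\]
Both are $O(h^{2\gamma})$. We assume that the two smoothing biases are not nearly orthogonal or negligible, and that the grid is large enough to exploit them.
\begin{enumerate}
\item[(F)] $|r_h|\ge n^{-o(1)}h^{2\gamma}$ uniformly over $h\in\mathcal H$, and $M\ge n^\eta$.
\item[(G)] Uniformly over $h\in\mathcal H$, $h^{2\gamma}\min(M,n^{1/(1+s)})^s\ge n^\eta$ if $s>0$, and $h\ge n^{-o(1)}$ if $s<0$.
\end{enumerate}
These are required only for large $n$, and $\eta$ may be decreased at will. If $T$ is infinite dimensional, in the sense that $\varphi(h)=O(h^d)$ for every $d$, then (D) forces $h\ge n^{-o(1)}$, and (G) follows from $M\ge n^\eta$. Set
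\[
a_h=\begin{cases}|r_h|/\rho_h,&s>0,\\ |r_h|,&s<0,\end{cases}\qquad
m_h=\min\{M,(na_h^2)^{1/(1+|s|)}\}.
\]

\begin{theorem}\label{rate}
Assume (A)-(G). Then $a_h=n^{o(1)}$ uniformly over $\mathcal H$, and with probability tending to one,
\[
\hat m\asymp m_{\hat h},\qquad \|\hat b-b\|^2\asymp a_{\hat h}^2\,m_{\hat h}^{\alpha-|s|}.
\]
In particular $\|\hat b-b\|\to\infty$ in probability. If moreover $s>0$ and $f=g$, then in probability
\[
\frac1n\sum_i\hat g(T_i)^2\to0,\qquad \frac1n\sum_i\big(\ip{\hat b-b}{X_i}+\hat g(T_i)-g(T_i)\big)^2\to0 .
\]
\end{theorem}

\begin{remark}
The theorem holds for every $b\in H$, including $b=0$. In its last case the fitted values are consistent, while the entire effect of $T$ is attributed to $X$. The divergence is not due to variance alone, since it persists when $M$ is so small that the usual variance term $M^{\alpha+1}/n$ tends to zero.
\end{remark}

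\section{Examples and a general lower bound}\label{sec:ex}
We use two designs. In both, $f=g$, so that $X=g(T)\psi+Z$.

\medskip\noindent{\it Design I.} Let $\xi_1,\xi_2,\ldots$ be independent fair signs, and let $\omega$ be any fixed map from finite strings of signs to $\{-1,1\}$. Put
\[
T=\sum_{j\ge1}j^{-1}\xi_j\phi_j,\qquad g(T)=g_\omega(T)=\sum_{j\ge1}j^{-2}\,\omega(\xi_1,\ldots,\xi_{j-1})\,\xi_j .
\]
For $\omega\equiv1$, $g$ is a bounded linear functional.

\medskip\noindent{\it Design II.} Let $\vartheta_1,\ldots,\vartheta_d$ be independent uniform angles and $\gamma\in(0,1]$. Put
\[
T=\sum_{j=1}^d(\phi_{2j-1}\cos\vartheta_j+\phi_{2j}\sin\vartheta_j),\qquad g(T)=\sum_{j\ge1}j^{-2}2^{-j\gamma}\cos(2^j\vartheta_1).
\]

\begin{proposition}\label{prop1}
Assume (C) and (D). Design I satisfies (B) with $\gamma=1$, is infinite dimensional, and has $r_h=\rho_h\ge c(\log n)^{-4}$ on $\mathcal H$. Design II satisfies (B), and has $p_h\asymp h^d$ and $r_h=\rho_h\ge ch^{2\gamma}(\log n)^{-4}$ on $\mathcal H$. Here $c>0$ is a constant and $n$ is large.
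\end{proposition}

In both designs $EX=0$. With $\lambda_j=j^{-\alpha}$ or Brownian $Z$, and for instance $\ip{b}{\phi_j}=j^{-2}$, they meet every assumption that \cite{lian11} places on the model.

\begin{corollary}\label{cor}
Assume (A), (C) and (D), and let $M=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$.
\begin{enumerate}
\item[(i)] In Design I with $\psi$ as in (E),
\[
\frac{\log\|\hat b-b\|^2}{\log n}\to(\alpha-|s|)\min\Big(\kappa,\frac1{1+|s|}\Big)\quad\mbox{in probability.}
\]
Theorem \ref{consistency}(b) becomes false if $S$ is replaced by $S^{1-\tau}$, for any $\tau\in(0,1)$.
\item[(ii)] Let $\varphi(h)\asymp h^d$ for $h\le1$, and let all $h\in\mathcal H$ be of order $n^{-\kappa'}$, where $0<\kappa'\le1/(2\gamma+d)$. If
\[
2\gamma\kappa'>\alpha\min\{\kappa,1/(\alpha+1)\},
\]
then $\hat b$ is consistent in every model satisfying (B). If the reverse strict inequality holds, then $\|\hat b-b\|\to\infty$ in probability in Design II with $\psi$ as in (E) and $s$ close to $\alpha$.
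\end{enumerate}
\end{corollary}

At the usual bandwidth $h\asymp n^{-1/(2\gamma+d)}$, and with $\kappa\ge1/(\alpha+1)$, part (ii) says that cross-validation is always consistent when $\alpha d<2\gamma$ and can diverge when $\alpha d>2\gamma$. The second case includes every $d\ge2$.

For a concrete instance, take Design I with $\omega\equiv1$, $M\ge\sqrt n$, and $Z$ a Brownian motion. Then $\alpha=2$ and $\phi_j(u)=\sqrt2\sin((j-1/2)\pi u)$. The curve $X(u)=g(T)+Z(u)$ has $s=1$, so that $\hat m\asymp\sqrt n$ and $\|\hat b-b\|^2\asymp\sqrt n$. The curve $X(u)=g(T)u+Z(u)$ has $s=-1$, and $\|\hat b-b\|^2=n^{1/2+o_p(1)}$.

\begin{remark}
The last step in the proof of Theorem \ref{rate} applies to any $m\le M$ with $m\asymp m_h$. So in the divergent case of (ii) with $\kappa<1/(\alpha+1)$, the deterministic choice $m=M$ also diverges. Hence the exponent in Lian's condition $k_n^2m^{4\alpha+4}\to0$ cannot be lowered below $\alpha$ even for deterministic tuning.
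\end{remark}

We now turn to arbitrary estimators $(\bar b,\bar g)$, with prediction error
\[
\mathcal R(\bar b,\bar g)=E\big[(\ip{\bar b-b}{X}+\bar g(T)-g(T))^2\,\big|\,\mbox{data}\big]
\]
at a new observation $(X,T)$.

\begin{theorem}\label{general}
Assume (A), fix $b\in H$, and take Design I with $\psi$ as in (E) and $0<s<\alpha$. There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $(\bar b_n,\bar g_n)$ be any sequence of estimators, which may depend on every feature of the model except $\omega$. For almost every $\omega$ under fair coin tossing, almost surely for all large $n$,
\[
\mathcal R(\bar b_n,\bar g_n)\ge c\min\big\{(\log n)^{-4},\ (1+\|\bar b_n-b\|^2)^{-s/(\alpha-s)}\big\}.
\]
\item[(ii)] Let $\check b_m$ be the uncentered principal component regression of $Y$ on $X$, which ignores $T$. For every $\omega$, with probability tending to one, for all $m\le n^{1/(1+s)}$,
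\[
\mathcal R(\check b_m,0)\le Cm^{-s},\qquad\|\check b_m-b\|^2\le Cm^{\alpha-s}.
\]
\end{enumerate}
\end{theorem}

Thus, for almost every $\omega$, a fit whose slope stays bounded predicts at no better than a logarithmic rate. The misspecified linear fit predicts at the rate $n^{-s/(1+s)}$, and any fit that matches it has squared slope error at least of order $n^{(\alpha-s)/(1+s)}$. This is the order of the error of cross-validation when $M\ge n^{1/(1+s)}$. Part (ii) also shows that the exponent $s/(\alpha-s)$ in (i) is exact.

\section{Conclusion}\label{sec:conc}
Tuning by prediction error is known to work for estimation in the classical partial linear model and in mildly ill-posed linear problems. We have shown that it can fail when the two are combined, and Theorem \ref{general} shows that a better prediction criterion is no cure. When the slope is of interest, Theorem \ref{consistency}(a) offers a safeguard, namely to search only over $m\le M=o(k_n^{-2/\alpha})$. For infinite dimensional $T$ this cap grows more slowly than any power of $n$, and by Corollary \ref{cor}(i) no polynomial cap can replace it.

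Gaussianity is no loss in the counterexamples, but it makes Theorem \ref{consistency} more restrictive in its distributional assumptions than the theorem in \cite{lian11}. We have not treated $s=0$, the case of equality in Corollary \ref{cor}(ii), or leave-one-out and generalized cross-validation.

\section*{Appendix}
Below, $C$ and $c$ are positive constants that do not depend on $n$, $h$ or the truncation levels $m,l$. All $o(\cdot)$ terms are uniform in $h,m,l$, and $n$ is large. Each probabilistic bound used for Theorems \ref{consistency} and \ref{rate} fails with probability $O(n^{-4})$ for a given $(h,m,l)$ and fold. There are $O(n^3)$ such choices, so we work on an event of probability tending to one on which all the bounds hold. Euclidean norms and inner products are written $|\cdot|$ and $y\cdot y'$. We use three standard facts.
\begin{enumerate}
\item[(G1)] A centered Gaussian vector in a Hilbert space, with covariance $\Gamma$, has norm at most $(\mathrm{tr}\,\Gamma)^{1/2}+(2t\|\Gamma\|)^{1/2}$ with probability at least $1-e^{-t}$.
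\item[(G2)] A Gaussian vector with any mean, whose covariance has $N$ eigenvalues at least $a$, has squared norm at least $Na/2$ with probability at least $1-e^{-N/16}$.
\item[(G3)] If $G_1,\ldots,G_N$ are independent $N(0,\Gamma)$, $\|\Gamma\|\le1$ and $t\ge1$, then $\|\sum_i(G_i\otimes G_i-\Gamma)\|\le C\{\sqrt{N(\mathrm{tr}\,\Gamma+t)}+\mathrm{tr}\,\Gamma+t\}$ with probability at least $1-e^{-t}$ \cite{kl17}.
\end{enumerate}

Let $\bY,\be,\bg,\bff\in\mathbb R^n$ have entries $Y_i,\epsilon_i,g(T_i),f(T_i)$. Define $\bX:H\to\mathbb R^n$ by $(\bX x)_i=\ip{X_i}{x}$, and define $\bZ$ and $\bU$ likewise from $Z_i$ and $\mu(T_i)$. For index sets $I,J$, let $W:\mathbb R^n\to\mathbb R^I$ be the kernel smoother built from the observations in $J$ and evaluated at $T_i$, $i\in I$. Put
\[
Ay=|I|^{-1/2}(y_I-Wy),\qquad B=A\bX,\qquad q=\|A\|_{HS}^2 .
\]
In a \emph{fitting} matrix, $I=J$ is the whole sample or the complement of a fold, and $B^*B$ is the operator $\hat S$ of that sample. In the associated \emph{validation} matrix, $I$ is the fold and $J$ its complement. Always $A\bY=Bb+A\bg+A\be$, and (B) gives $|A\bg|+\|A\bU\|_{HS}\le Ch^\gamma$ when the denominators of the weights are positive.

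\begin{lemma}\label{lem1}
For each of these matrices the denominators are positive, $\|W\|\le C$, $\|W\|_{HS}^2\le C/p_h$, $\|A\|\le Cn^{-1/2}$ and $q=1+O(n^{-\eta})$. Under (E) and (F), $\rho_h\ge n^{-o(1)}h^{2\gamma}$, and both $A\bff\cdot A\bg/r_h$ and $|A\bff|^2/\rho_h$ are $1+O(n^{-\eta/3})$.
\end{lemma}
\textit{Proof.} Integrating (B) over the level sets of $K$ gives $p_h(t)\asymp p_h$. Let $K_{ij}=K(\|T_i-T_j\|/h)$. Bernstein's inequality given $T_i$ yields
\[
\sum_{j\in J}K_{ij}=|J|p_h(T_i)+O(\sqrt{np_h\log n})\asymp np_h .
\]
So the entries of $W$ are at most $CK_{ij}/(np_h)$. Its row sums are one, and its column sums are bounded because $K_{ij}=K_{ji}$. Schur's test bounds $\|W\|$, and the bound on the entries gives the claims on $\|W\|_{HS}$ and $q$.

Bernstein's inequality for $\sum_{j\in J}K_{ij}(f(T_j)-f(T_i))$ similarly shows that $(W\bff)_i=K_hf(T_i)+O(h^\gamma n^{-\eta/2}\sqrt{\log n})$, and likewise for $g$. Hoeffding's inequality for the average over $i\in I$ then shows that $A\bff\cdot A\bg-r_h$ and $|A\bff|^2-\rho_h$ are $O(h^{2\gamma}n^{-\eta/2}\sqrt{\log n})$. It remains to use (F) and $r_h^2\le Ch^{2\gamma}\rho_h$. \hfill$\Box$

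\bigskip
Put $e_m=\sqrt{(m+\log n)/n}$ and $[x]_m^2=\ip{(S+\lambda_m)x}{x}$.

\begin{lemma}\label{lem2}
Let $A$ be one of the matrices above or $n^{-1/2}\mathrm{Id}$. Let $F$ be a given operator from a Hilbert space to $\mathbb R^I$ that depends only on the $T_i$ and $\epsilon_i$. For $m\le M$ and all $x,y\in H$,
\[
|A\bZ x\cdot A\bZ y-q\ip{Sx}{y}|\le Ce_m[x]_m[y]_m,\qquad\|F^*A\bZ x\|\le Ce_m\|F\|_{HS}[x]_m .
\]
\end{lemma}
\textit{Proof.} Condition on the $T_i$ and $\epsilon_i$. The operator $\Gamma=S(S+\lambda_m)^{-1}$ has $\|\Gamma\|\le1$ and $\mathrm{tr}\,\Gamma\le Cm$. By rotation invariance, the first claim is that $\|\sum_i\sigma_i^2(G_i\otimes G_i-\Gamma)\|\le Ce_m$, where $C/n\ge\sigma_1^2\ge\sigma_2^2\ge\cdots$ are the squared singular values of $A$. Summation by parts bounds this norm by $\sigma_1^2\max_{N\le n}\|\sum_{i\le N}(G_i\otimes G_i-\Gamma)\|$, and we apply (G3) with $t=5\log n$. For the second claim apply (G1) to the Hilbert-Schmidt operator $F^*A\bZ(S+\lambda_m)^{-1/2}$. Its covariance has trace at most $C\|F\|_{HS}^2m/n$ and norm at most $C\|F\|_{HS}^2/n$. \hfill$\Box$

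\bigskip
We treat three cases together: (a) and (b) of Theorem \ref{consistency}, and the setting of Theorem \ref{rate}, called (c). Let $m_*=n^{1/(\alpha+1)}$. Call $m$ \emph{admissible} if $m\le M$ and, in case (a), also $m\le m_*$. Let $\Sigma=S$ in cases (a) and (b), and $\Sigma=S+\rho_h\psi\otimes\psi$ in case (c). As in the theory of spectral regularization \cite{blanchard18}, we avoid perturbation of individual eigenvectors by using the norms
\[
\|x\|_m^2=\ip{(\Sigma+\lambda_m)x}{x},
\]
which decrease with $m$.

In each case $A\bU=FR$, where $\|F\|_{HS}\le C$ and $\|Rx\|\le C\|x\|_m$ for admissible $m$. Indeed, take $R=h^\gamma\mathrm{Id}$ in (a), $R=S$ in (b), and $Rx=\rho_h^{1/2}\ip{\psi}{x}$ in (c). By (G1), $|A\be|\le C$, $\|F^*A\be\|+n^{-1/2}\|F^*W\be\|\le Ce_0$, and
\begin{equation}\label{We}
n^{-1/2}|W\be|\le C\{(np_h)^{-1/2}+e_0\}.
\end{equation}
Apply Lemma \ref{lem2} to $F$ and to the vectors $A\bg$, $A\be$ and $n^{-1/2}W\be$. For fitting and validation matrices, admissible $m$ and all $x,y$, we obtain
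\begin{gather}
|Bx\cdot By-q\ip{Sx}{y}-A\bU x\cdot A\bU y|\le Ce_m\|x\|_m\|y\|_m,\label{e1}\\
|A\bg\cdot(Bx-A\bU x)|\le Ch^\gamma e_m\|x\|_m,\label{e2}\\
|A\be\cdot Bx|\le Ce_m\|x\|_m,\qquad n^{-1/2}|W\be\cdot Bx|\le(o(e_m)+Ce_0)\|x\|_m.\label{e3}
\end{gather}
Moreover,
\begin{equation}\label{e4}
\big||Bx|^2-\ip{\Sigma x}{x}\big|\le o(1)\|x\|_m^2 .
\end{equation}
This follows from (\ref{e1}), using $h^{2\gamma}=o(\lambda_m)$ in case (a) and Lemma \ref{lem1} in case (c). In case (b) the rows of $|I|^{1/2}A\bU$ are $S\tilde\nu_i$, with $\|\tilde\nu_i\|\le C$ and $\|S\tilde\nu_i\|\le Ch^\gamma$. Thus $\ip{S\tilde\nu_i}{x}^2\le\ip{S\tilde\nu_i}{\tilde\nu_i}\ip{Sx}{x}\le Ch^\gamma\ip{Sx}{x}$.

From now on $A$ is a fitting matrix and primes mark the associated validation matrix. For the sample defining $A$, let $\hat b_m$ be the estimator, $\hat H_m$ the span of the first $m$ eigenvectors of $\hat S=B^*B$, and $\hat P_m$ the projection onto $\hat H_m$. The vectors $B\hat\phi_j$ are orthogonal, and $B\hat b_m$ is the projection of $A\bY$ onto $B\hat H_m$.

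\begin{lemma}\label{lem3}
Let $m$ be admissible.
\begin{enumerate}
\item[(i)] $\hat\lambda_m\ge\lambda_m/2$ and $\hat\lambda_{m+1}\le2\lambda_m$.
\item[(ii)] For $x\in\hat H_m$, $|Bx|\asymp|B'x|\asymp\|x\|_m$. For $x\perp\hat H_m$, $\|x\|_m^2\le C\lambda_m\|x\|^2$ and $\|\hat Sx\|\le C\lambda_m^{1/2}|Bx|$.
\item[(iii)] If $\beta\in H$ satisfies $|(A\bg-B\beta)\cdot Bx|\le\Delta\|x\|_m$ for all $x$, then $\|\hat b_m-\hat P_m(b+\beta)\|_m\le C(\Delta+e_m)$.
\end{enumerate}
\end{lemma}
\textit{Proof.} By interlacing, $\lambda_m$ lies between the $m$th and $(m+1)$th eigenvalues of $\Sigma$. So (i) follows from (\ref{e4}) and the min-max principle. Part (ii) follows from (i) and (\ref{e4}). In (iii), $x=\hat b_m-\hat P_m(b+\beta)$ lies in $\hat H_m$, and the normal equations give $|Bx|^2=(A\bg-B\beta+A\be)\cdot Bx$. Now use (\ref{e3}) and (ii). \hfill$\Box$

\bigskip
A fold contributes $L_m=|A'\bY-B'\hat b_m|^2$ to $CV(m,h)$. For $m<l$ and $D=\hat b_l-\hat b_m\in\hat H_l\ominus\hat H_m$,
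\begin{align}
L_l-L_m&=|B'D|^2-2(A'\bY-B'\hat b_m)\cdot B'D,\label{up}\\
L_m-L_l&=|B'D|^2+2(A'\bY-B'\hat b_l)\cdot B'D.\label{down}
\end{align}
We rule out a truncation level by exhibiting another that is strictly better on every fold.

\begin{lemma}\label{lem4}
If $l$ is admissible and $l\ge\max(2m,\log^2n)$, then $\|D\|_l\ge ce_l$ and $|A'\be\cdot B'D|\le o(e_l)\|D\|_l$.
\end{lemma}
\textit{Proof.} The projection $\Pi$ onto $B(\hat H_l\ominus\hat H_m)$ depends only on the covariates and has rank at least $l/2$. We have
\[
BD=\Pi(Bb+A\bg+|I|^{-1/2}\be_I)-|I|^{-1/2}\Pi W\be .
\]
The first term has norm at least $ce_l$ by (G2). The second has norm $o(e_l)$ by (\ref{e3}) and Lemma \ref{lem3}(ii). This proves the first claim. The errors $\be_{I'}$ in the validation fold are independent of $B'D$, so $|I'|^{-1/2}|\be_{I'}\cdot B'D|\le Ce_0|B'D|$. The remaining part of $A'\be$ is covered by (\ref{e3}). \hfill$\Box$

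\bigskip
\noindent\textit{Proof of Theorem \ref{consistency}.}

\textit{Step 1: admissible levels $m\le m_*$.} In case (a), apply Lemma \ref{lem3}(iii) with $\beta=0$ and $\Delta=Ch^\gamma$. In case (b), let $\beta=(q+F^*A\bU)^{-1}F^*A\bg$. This is well defined and $\|\beta\|\le Ch^\gamma$. Since $FS=A\bU$,
\[
q\ip{S\beta}{x}+A\bU\beta\cdot A\bU x=A\bg\cdot A\bU x ,
\]
so (\ref{e1}) and (\ref{e2}) allow $\Delta=Ce_m$. In both cases $\|x\|\le\lambda_m^{-1/2}\|x\|_m$ gives
\begin{equation}\label{small}
\|\hat b_m-\hat P_mb\|\le C(m/m_*)^{(\alpha+1)/2}+o(1).
\end{equation}
Let $P_j$ project onto the span of $\phi_1,\ldots,\phi_j$, and put $z=b-\hat P_mb$. Lemma \ref{lem3}(ii) gives $\ip{Sz}{z}\le C\lambda_m$. Hence $\|z\|^2=\ip{b}{z}\le C(\lambda_m/\lambda_j)^{1/2}+C\|b-P_jb\|$ for every $j$, and so
\begin{equation}\label{trunc}
\|b-\hat P_mb\|\le z_m\quad\mbox{for a deterministic sequence }z_m\to0 .
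\end{equation}

\textit{Step 2: bounded levels.} By (\ref{e4}), $\|\hat S-S\|=o(1)$. The eigenvalues of $S$ are simple, so $\hat b_m\to P_mb$ for each fixed $m$. By (\ref{e3}) and (\ref{e4}), $L_m-|A'\be|^2\to\sum_{j>m}\lambda_j\ip{b}{\phi_j}^2$. Thus a fixed $m$ with $P_mb\ne b$ is eventually beaten by a larger fixed level. With (\ref{small}) and (\ref{trunc}), this reduces the theorem to showing $P(\hat m\le\tau m_*)\to1$ for each $\tau\in(0,1)$. We may assume $M>\tau m_*$. We compare $l>\tau m_*$ with $m=\lfloor\tau'm_*\rfloor$, for a small constant $\tau'\le\tau/2$. Note that $m_*^{-\alpha}=m_*/n$.

\textit{Step 3: large levels in case (b).} Taking $x=D$ and $\|y\|=1$ in (\ref{e1}) at level $l$ gives $\|\hat SD-qSD\|\le Ch^\gamma\|SD\|+Ce_l\|D\|_l$. By Lemma \ref{lem3}(ii),
\[
\|SD\|\le C(\lambda_m^{1/2}+e_l)\|D\|_l .
\]
Let $\delta=\hat b_m-b$, so that $\|\delta\|\le C(\tau')^{(\alpha+1)/2}+o(1)$ by Step 1. Also $\lambda_m\le C(\tau')^{-\alpha}\tau^{-1}e_l^2$. Now (\ref{e1}) and (\ref{e2}) for $A'$ give
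\begin{align*}
|(A'\bg-B'\delta)\cdot B'D|&\le C(h^\gamma+\|\delta\|)(\|SD\|+e_l\|D\|_l)\\
&\le\{C(\tau'/\tau)^{1/2}+o(1)\}e_l\|D\|_l .
\end{align*}
For small $\tau'$, (\ref{up}) and Lemma \ref{lem4} imply $L_l>L_m$.

\textit{Step 4: large levels in case (a).} Here $k_n^2=o(m_*/n)$, but $l$ need not be admissible. For $j\le M$ let $y_j=B'(\hat b_j-b)$, which is independent of $\be_{I'}$. Using (\ref{We}),
\begin{align*}
L_j-|A'\bg+A'\be|^2&=|y_j|^2-2(A'\bg+A'\be)\cdot y_j\\
&=|y_j|^2+O(k_n+e_0)|y_j|,
\end{align*}
and $k_n+e_0=o(\sqrt{m_*/n})$. Lemma \ref{lem3} gives
\[
|y_m|^2\le C(h^{2\gamma}+e_m^2+\lambda_mz_m^2)\le(C\tau'+o(1))m_*/n .
\]
It therefore suffices to show $|y_l|^2\ge cm_1/n$, where $m_1=\lfloor\tau m_*\rfloor$ is admissible.

At most $4\|W\|_{HS}^2\le Cnk_n^2=o(m_*)$ singular values of $W$ exceed $1/2$. By Weyl's inequality, the eigenvectors of $AA^*$ with eigenvalue at least $1/(4n)$ span a subspace of codimension $o(m_*)$. Its intersection $\mathcal E$ with $B\hat H_{m_1}$ has dimension at least $m_1/2$, and $AA^*\ge\Pi_{\mathcal E}/(4n)$, where $\Pi_{\mathcal E}$ is the projection onto $\mathcal E$. Write $\hat b_l=QA\bY$, where the linear map $Q$ depends only on the covariates. Since $QBx=x$ on $\hat H_{m_1}$, Lemma \ref{lem3}(ii) gives $|B'Qy|\ge c|y|$ on $\mathcal E$. Given the covariates, $y_l$ is Gaussian with covariance $\sigma^2B'QAA^*(B'Q)^*$, which thus has at least $m_1/2$ eigenvalues above $c/n$. Now (G2) completes the proof. \hfill$\Box$

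\bigskip
\noindent\textit{Proof of Theorem \ref{rate}.}
Lemma \ref{lem1}, (F) and (G) give $a_h=n^{o(1)}$. Put $\zeta=\eta/(2\alpha+2)$ and
\[
u_m=a_hm^{-|s|/2},\qquad m_0=\begin{cases}\lceil n^\zeta\rho_h^{-1/s}\rceil,&s>0,\\ \lceil n^\zeta\rceil,&s<0.\end{cases}
\]
By (F) and (G), $n^\zeta\le m_0=o(m_h)$. For $m\ge m_0$ we have $\lambda_m^{1/2}=o(u_m)$, and for $m_0\le m\le m_h$ we have $e_m\le Cu_m$.

\textit{Step 1: a ridge approximation to the bias.} Let $r=A\bff\cdot A\bg$, $\rho=|A\bff|^2$ and $\Sigma_A=qS+\rho\,\psi\otimes\psi$. By Lemma \ref{lem1}, $\ip{(\Sigma_A+\lambda_m)x}{x}\asymp\|x\|_m^2$. With $N_m=\ip{(qS+\lambda_m)^{-1}\psi}{\psi}$, define
\[
\beta_m=r(\Sigma_A+\lambda_m)^{-1}\psi=\frac{r\,(qS+\lambda_m)^{-1}\psi}{1+\rho N_m},\qquad
\theta_m=\ip{\psi}{\beta_m}=\frac{rN_m}{1+\rho N_m}.
\]
Splitting the sums over $j$ at $m$ and using (E), we find $N_m\asymp m^{\max(s,0)}$ and $\|(qS+\lambda_m)^{-1}\psi\|^2\asymp m^{\alpha+s}$. Consequently
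\begin{equation}\label{size}
\lambda_m^{1/2}\|\beta_m\|\asymp u_m\quad(m\ge m_0),\qquad\|\beta_m\|_m^2\le Cr\theta_m\le Cr^2/\rho\le Ch^{2\gamma}.
\end{equation}
For $m_0\le j\le j'\le2j$, the identity $\beta_{j'}-\beta_j=(\lambda_j-\lambda_{j'})(\Sigma_A+\lambda_{j'})^{-1}\beta_j$ gives $\|\beta_{j'}-\beta_j\|_{j'}\le Cu_j$. Summing over dyadic blocks,
\begin{equation}\label{tele}
\|\beta_l-\beta_m\|_l\le Cu_m,\qquad m_0\le m\le l .
\end{equation}
Next, if $j\ge m_0$ and $\lambda_l\le\lambda_j/2$, then
\begin{equation}\label{key}
\|\delta-\beta_l\|_l^2+\lambda_j\|\delta\|^2\ge cu_j^2\qquad\mbox{for all }\delta\in H .
\end{equation}
Indeed, $\ip{(\Sigma_A+\lambda_l)(\delta-\beta_l)}{\delta-\beta_l}+(\lambda_j-\lambda_l)\|\delta\|^2$ is minimized at $\delta=\beta_j$, where it is at least $\lambda_j\|\beta_j\|^2/2$.

\textit{Step 2: comparison with the estimator.} Let $m_0\le l\le M$. We have $qS\beta_l=(r-\rho\theta_l)\psi-\lambda_l\beta_l$. By (\ref{e1}), (\ref{e2}) and (\ref{size}), $(A'\bg-B'\beta_l)\cdot B'x$ therefore equals
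\[
\frac{q'}{q}\lambda_l\ip{\beta_l}{x}+\Big\{r'-\rho'\theta_l-\frac{q'}{q}(r-\rho\theta_l)\Big\}\ip{\psi}{x}+O(h^\gamma e_l\|x\|_l).
\]
Since $|\rho\theta_l|\le|r|$, Lemma \ref{lem1} shows that the term in braces is $O(n^{-\eta/3}|r|)$. Thus
\begin{equation}\label{grad}
|(A'\bg-B'\beta_l)\cdot B'x|\le C(u_l+h^\gamma e_l)\|x\|_l+Cn^{-\eta/3}|r\ip{\psi}{x}| .
\end{equation}
The same computation holds with $A$ in place of $A'$, and then the term in braces vanishes. Lemma \ref{lem3}(ii), (iii) and $\lambda_l^{1/2}\|b+\beta_l\|\le Cu_l$ yield
\begin{equation}\label{oracle}
\|\hat b_l-b-\beta_l\|_l\le C(u_l+e_l),\qquad\lambda_l^{1/2}\|\hat b_l-b\|\le C(u_l+e_l).
\end{equation}
We need two bounds on the last term of (\ref{grad}) at $x=D=\hat b_l-\hat b_m$. First, $r\ip{\psi}{D}=A\bg\cdot A\bU D$ and $A\bg\cdot BD=|BD|^2-\ip{b}{\hat SD}-A\be\cdot BD$. So (\ref{e2}), (\ref{e3}) and Lemma \ref{lem3}(ii) give
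\begin{equation}\label{mis1}
|r\ip{\psi}{D}|\le C(\|D\|_l+\lambda_m^{1/2}+e_l)\|D\|_l .
\end{equation}
Second, the definition of $m_0$ gives $|r_h|\rho_h^{-1/2}\le n^{\zeta|s|/2+o(1)}u_{m_0}$, and $\zeta|s|<\eta/2$. Hence
\begin{equation}\label{mis2}
|r\ip{\psi}{D}|\le C|r_h|\rho_h^{-1/2}\|D\|_l\le n^{\eta/4}u_{m_0}\|D\|_l .
\end{equation}

\textit{Step 3: large levels are rejected.} Let $m=\lceil m_h\rceil$ and $\Lambda m\le l\le M$, for a large constant $\Lambda$. If such an $l$ exists, then $m_h<M$ and $u_m\asymp e_m$. Lemma \ref{lem4} gives $\|D\|_l\ge ce_l\ge c'\Lambda^{1/2}u_m$. Write
\[
A'\bY-B'\hat b_m=A'\be+(A'\bg-B'\beta_l)-B'(\hat b_m-b-\beta_l)
\]
and take the inner product with $B'D$. Use Lemma \ref{lem4} for the first term, (\ref{grad}) and (\ref{mis1}) for the second, and (\ref{tele}) and (\ref{oracle}) for the third. The total is at most $\{C\Lambda^{-1/2}+o(1)\}\|D\|_l^2$ in absolute value. By (\ref{up}), $L_l>L_m$.

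\textit{Step 4: small levels are rejected.} Let $l=\lfloor m_h\rfloor$, $m\le l/\Lambda$ and $\bar m=\max(m,m_0)$, so that $\bar m\le l/\Lambda$. Take $\delta=\hat b_{\bar m}-b$ and $j=\Lambda_1\bar m$ for an integer $\Lambda_1$. By (\ref{oracle}), $\lambda_j\|\delta\|^2\le C\Lambda_1^{|s|-\alpha}u_j^2$. Fix $\Lambda_1$ so large that this is at most half the right side of (\ref{key}). For all large $\Lambda$, (\ref{key}) applies and gives $\|\delta-\beta_l\|_l\ge cu_{\bar m}$, with $c$ independent of $\Lambda$. Also $u_l\le\Lambda^{-|s|/2}u_{\bar m}$. For large $\Lambda$, (\ref{oracle}) at level $l$ then gives $\|\hat b_l-\hat b_{\bar m}\|_l\ge cu_{\bar m}/2$. By orthogonality $|BD|\ge|B(\hat b_l-\hat b_{\bar m})|$, and so
\[
\|D\|_l\ge c'u_{\bar m}.
\]
Using (\ref{mis1}) if $m\ge m_0$ and (\ref{mis2}) if $m<m_0$, we get $n^{-\eta/3}|r\ip{\psi}{D}|=o(\|D\|_l^2)$. Now (\ref{e3}), (\ref{grad}) and (\ref{oracle}) give
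\[
|(A'\bY-B'\hat b_l)\cdot B'D|\le Cu_l\|D\|_l+o(\|D\|_l^2)\le\{C\Lambda^{-|s|/2}+o(1)\}\|D\|_l^2 .
\]
By (\ref{down}), $L_m>L_l$. Steps 3 and 4 hold simultaneously for all $h\in\mathcal H$, so $\hat m\asymp m_{\hat h}$.

\textit{Step 5: the final fit.} Let $A$ be the fitting matrix of the whole sample. Let $l\le M$ satisfy $l\asymp m_h$, and put $\delta=\hat b_l-b$. Then $e_l\le Cu_l$, and (\ref{oracle}) gives $\|\delta\|^2\le Cu_l^2/\lambda_l$. Take $j=\lfloor l/\Lambda_2\rfloor$ with a large constant $\Lambda_2$. Then (\ref{key}) and (\ref{oracle}) give $\lambda_j\|\delta\|^2\ge cu_j^2-Cu_l^2\ge cu_j^2/2$. Hence $\|\delta\|^2\asymp a_h^2m_h^{\alpha-|s|}$.

Finally let $s>0$ and $f=g$. Then $r=\rho$, $u_l^2=l^{-s}$ and $\rho_hl^s\to\infty$. So $\theta_l\to1$, and (\ref{oracle}) gives $\ip{\psi}{\delta}\to1$. By Lemma \ref{lem2}, (\ref{size}) and (\ref{oracle}), $n^{-1/2}|\bZ\delta|\le C\|\delta\|_l\to0$. Thus $|\bg-\bX\delta|=o(\sqrt n)$. The vector with entries $\hat g(T_i)$ is $W(\bg-\bX\delta)+W\be$, which has norm $o(\sqrt n)$ by (\ref{We}). The last two claims follow. \hfill$\Box$

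\bigskip
\noindent\textit{Proof of Proposition \ref{prop1}.}
In both designs the support of $T$ is a compact abelian group, with Haar measure as the law of $T$ and an invariant distance. So the small ball probability does not depend on its center, and $K_h$ is convolution with a symmetric probability measure $\pi_h$ of density at most $K(0)/p_h\le Cn$.

In Design I, if the signs of $t$ and $t'$ first differ at position $j$, then $\|t-t'\|\ge2/j$ and $|g(t)-g(t')|\le4/j$. So $g$ is Lipschitz and $P(\|T-t\|<h)\le2^{-\lfloor2/h\rfloor}$. The operator $K_h$ multiplies each Walsh function $\chi=\prod_{i\in\mathcal I}\xi_i$ by $\int\chi\,d\pi_h$. Call $\max\mathcal I$ the level of $\chi$. We use the standard argument for Chang's lemma \cite{chang02}. Suppose that each level $j\le J$ contains some $\chi_j$ with multiplier above $1/2$. These are independent fair signs under Haar measure, so Jensen's inequality gives
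\[
e^{J/4}\le\int\exp\Big(\frac12\sum_{j\le J}\chi_j\Big)d\pi_h\le Cn\cosh(1/2)^J\le Cne^{J/8}.
\]
Hence at some level $j\le8\log(Cn)+1$ all multipliers are at most $1/2$. The component of $g$ at that level is its $j$th summand, of norm $j^{-2}$. Therefore $\rho_h\ge j^{-4}/4$.

In Design II the distance is equivalent to the usual one on the torus, so $p_h\asymp h^d$. The inequality $|\cos x-\cos y|\le2|x-y|^\gamma$ shows that $g$ is H\"older continuous. Choose $j$ with $1/2\le2^jh<1$. The set $\{h/8\le|\vartheta_1|\le h/4\}$ has $\pi_h$-measure at least $c$, so $\int(1-\cos2^j\vartheta_1)\,d\pi_h\ge c'$. This integral is the eigenvalue of $\mathrm{Id}-K_h$ at $\cos2^j\vartheta_1$. By orthogonality $\rho_h\ge c''j^{-4}2^{-2j\gamma}$, and $j\le C\log n$ by (D). \hfill$\Box$

\bigskip
\noindent\textit{Proof of Corollary \ref{cor}.}
The limit in (i) follows from Theorem \ref{rate} and Proposition \ref{prop1}. The direction $\psi$ is in the range of $S^{1-\tau}$ when $s<\alpha(2\tau-1)$, and (E) permits such an $s$. In (ii), $k_n\asymp n^{-\gamma\kappa'}$, so the displayed inequality gives condition (a) of Theorem \ref{consistency}. Under the reverse inequality, $2\gamma\kappa'<s\min\{\kappa,1/(1+s)\}$ for $s$ close to $\alpha$. This gives (G), and Theorem \ref{rate} applies. \hfill$\Box$

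\bigskip
\noindent\textit{Proof of Theorem \ref{general}.}
For any $(\bar b,\bar g)$ put $\delta=\bar b-b$ and $\theta=\ip{\psi}{\delta}$. Independence of $Z$ and $T$ gives
\begin{equation}\label{risk}
\mathcal R=\ip{S\delta}{\delta}+\int\{\bar g-(1-\theta)g_\omega\}^2dP_T .
\end{equation}

(i) We randomize $\omega$, as is usual for individual lower bounds \cite[Chapter 3]{gyorfi02}. We may assume $\bar g\in L^2(P_T)$. Let $J=\lceil\log_2n\rceil+2$. For strings $v$ of length $J-1$, the functions $\xi_J1\{(\xi_1,\ldots,\xi_{J-1})=v\}$ are orthogonal with squared norm $2^{1-J}$. The coefficients of $g_\omega$ in this system are $J^{-2}\omega(v)$; call those of $\bar g$ $\bar g_v$.

At least half of the $2^{J-1}\ge2n$ strings begin none of the $n$ observed sign sequences. Given the data, their values $\omega(v)$ are independent fair signs. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$, at least a quarter of them satisfy $(1-\theta)\omega(v)\bar g_v\le0$. Bessel's inequality then bounds the integral in (\ref{risk}) below by $(1-\theta)^2J^{-4}/8$. By the Borel-Cantelli lemma and Fubini's theorem, for almost every $\omega$ this bound holds almost surely for all large $n$. It proves the claim when $\theta\le1/2$.

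If $\theta>1/2$, the Cauchy-Schwarz inequality gives, for every $j$,
\[
\frac14\le\ip{(S+\lambda_j)^{-1}\psi}{\psi}\,[\delta]_j^2\le Cj^s\mathcal R+Cj^{s-\alpha}\|\delta\|^2 .
\]
Take $C\ge1$ and $j=\lceil\{8C(1+\|\delta\|^2)\}^{1/(\alpha-s)}\rceil$. Then $\mathcal R\ge j^{-s}/(8C)$, as required.

(ii) The estimator $\check b_m$ corresponds to $W=0$ and $A=n^{-1/2}\mathrm{Id}$. Now $q=1$ and $r=\rho=n^{-1}|\bg|^2\to Eg(T)^2=\sum_jj^{-4}$. The derivations of (\ref{e1})-(\ref{e4}) and Lemma \ref{lem3} hold for this $A$, with $\rho_h$ replaced by $Eg(T)^2$ and $h^\gamma$ by one. Since $\rho\asymp1$, (\ref{size}) holds for all $m\ge1$ with $u_m=m^{-s/2}$, and $\lambda_m^{1/2}\|b\|\le Cu_m$. Hence (\ref{oracle}) holds for all $m\le n^{1/(1+s)}$, and in this range $e_m\le Cu_m$. This gives the bound on $\delta=\check b_m-b$. By (\ref{risk}),
\[
\mathcal R(\check b_m,0)\le C\{\|\delta-\beta_m\|_m^2+\ip{S\beta_m}{\beta_m}+(1-\theta_m)^2\}\le Cm^{-s},
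\]
because $\ip{S\beta_m}{\beta_m}\le1/N_m$, $1-\theta_m=1/(1+\rho N_m)$ and $N_m\asymp m^s$. \hfill$\Box$

\end{document}
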